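# Optimal Finite-Memory Monitors for Negative Feedback Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online platforms let users flag abusive content and pay people to test some of the flags. Sandler and Muthukrishnan gave a monitor that bounds its errors against every user and tests ordinary users sparingly. That monitor keeps unbounded counters, whereas a reputation is commonly one of a few levels, and is often shown to its owner. We ask what a monitor with $m$ states per user can achieve, and what is lost by displaying the state.

We prove the following.

- If the state is displayed, every monitor is matched by a *ladder*, a single counter that moves one level at a time. The achievable performance is described by $2m$ linear inequalities.
- We find the optimal excess testing rate of such monitors in closed form. It is exactly $(1-\varepsilon)/m$ for monitors that only accept or test. With rejection allowed, we give an exact formula for every odd $m$.
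- Hiding the state reduces the tests spent on users who need none by a factor tending to exactly $e$. With a hidden state, protection against adversaries is asymptotically free by this measure.

**Keywords:** Negative Feedback Systems, User Reputation, Finite Memory, Sampling Inspection

## 1. INTRODUCTION

In a negative feedback system, users report content that they believe breaks the rules. Some reports are mistaken and some are malicious. The operator can settle any report by a manual test, but cannot afford to test them all. Sandler and Muthukrishnan [12] formalized this problem with two requirements: few errors against an arbitrary user, and few tests on a *standard* user who errs independently at random. Their Adaptive Probabilistic Testing (APT) algorithm stores the number of flags seen and real-valued estimates of the errors made.

This stored information is the user's reputation, and it raises two questions. How many different reputations does a system need? And may it tell users where they stand? A coarse, visible reputation is easy to explain and to audit. It also lets an attacker behave well exactly when a demotion is near. We determine the cost of both coarseness and visibility.

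### 1.1 Our Formulation

A user submits flags $x_1,x_2,\dots$, where $x_t=1$ denotes a false flag and $x_t=0$ a true one. The monitor accepts, rejects or tests each flag, and only a test reveals $x_t$. Accepting a false flag is an error of *kind 1*. Rejecting a true flag is an error of *kind 2*.

An *$m$-state monitor* in state $s$ accepts, rejects or tests with probabilities $a_s,r_s,q_s$. It then draws its next state from a distribution that depends only on $s$ and the outcome: accepted, rejected, tested true or tested false. The initial state may be random, and there is no clock. Our algorithms also consult coins tossed earlier in the same step. This fits the definition, since those coins can be redrawn given the outcome.

Fix tolerances $\varepsilon_1,\varepsilon_2$. A monitor is *safe* against a class of users if, for some constant $C$, every user in the class causes at most $\varepsilon_jN+C$ expected errors of kind $j$ in the first $N$ flags, for all $N$ and $j=1,2$.

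- A *privately safe* monitor is safe against users who see its past actions. These are the adversaries of [12].
- A *publicly safe* monitor is safe against users who also see its current state.

One extra state removes $C$. Start in a state that tests everything and is left with probability $1/K$ after each flag, at time $G$. The expected number of errors is then at most $\varepsilon_j\mathrm E(N-G)_++C\Pr[G\le N]$. Since $\Pr[G\le N]=\mathrm E\min(G,N)/K$, this is at most $\varepsilon_jN$ for large $K$. (When $\varepsilon_2=0$ our monitors never reject.)

The flags of the standard user $\mathrm{STD}(p)$, $0<p<1$, are false independently with probability $p$. Let $\tau(p)$ be the long-run expected fraction of this user's flags that are tested. Safety limits the fractions accepted and rejected to $\varepsilon_1/p$ and $\varepsilon_2/(1-p)$. Hence, as in [12],
$$\tau(p)\ge \mathrm{OPT}(p)=\max(0,\omega(p)),\qquad \omega(p)=1-\frac{\varepsilon_1}{p}-\frac{\varepsilon_2}{1-p}.$$
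We measure a monitor by two quantities:

- its *excess*, $\sup_p(\tau(p)-\mathrm{OPT}(p))$;
- its *waste*, $\sup\{\tau(p):\mathrm{OPT}(p)=0\}$, the largest test rate on a user who needs no tests.

Waste never exceeds excess. Throughout, $z=p/(1-p)$. We treat two cases.

**Test-accept case.** Here $\varepsilon_1=\varepsilon\in(0,1)$ and $\varepsilon_2=0$. Put $p_-=\varepsilon$, $z_-=\varepsilon/(1-\varepsilon)$ and $w=1-\varepsilon$. Then $\omega(p)=w(1-z_-/z)$. The test-reject case is its mirror image.

**General case.** Here $\varepsilon_1,\varepsilon_2>0$ and $\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}<1$; without the last condition OPT is identically zero. Put $\sigma=\sqrt{\varepsilon_1\varepsilon_2}$ and $z_0=\sqrt{\varepsilon_1/\varepsilon_2}$, and define $\gamma>0$ by $1-\varepsilon_1-\varepsilon_2=2\sigma\cosh\gamma$. For $z=z_0e^t$,
$$\omega(p)=2\sigma(\cosh\gamma-\cosh t).\tag{1}$$
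So $\omega$ is positive between two roots $p_-<p_+$, whose odds are $z_\pm=z_0e^{\pm\gamma}$. The roots satisfy
$$p_-p_+=\varepsilon_1,\qquad(1-p_-)(1-p_+)=\varepsilon_2,\qquad w:=p_+-p_-=2\sigma\sinh\gamma .$$

### 1.2 Our Contributions

The table gives the infimum of the waste over all safe $m$-state monitors.

| | Publicly safe | Privately safe |
|---|---|---|
| Test-accept | $\dfrac wm$ | $(1+o(1))\dfrac{w}{em}$ |
| General | $\dfrac{2w}{m+1}\coth\dfrac{(m+1)\gamma}2$ for odd $m$ | $(1+o(1))\dfrac{2w}{em}$ |

- *[Normal form]* Ladders approximate the behavior of any publicly safe monitor on all standard users at once, with no extra states (Theorem 3.2).
- *[Public state]* The left column is exact, and is also the optimal excess (Theorems 3.3 and 3.4).
- *[Private state]* The lower bounds in the right column hold even for monitors that are safe only against standard users. Privately safe monitors attain them, with excess tending to zero (Theorems 3.5 and 3.7).

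In every one of these models, excess $\delta$ therefore takes $\log_2(1/\delta)+O(1)$ bits per user. No finite-memory monitor can achieve a test count of the form $(c\cdot\mathrm{OPT}+o(1))N$.

### 1.3 Related Work and Technical Overview

In the general case, the guarantee proved for APT is a test rate of $4\,\mathrm{OPT}+2\max(\varepsilon_1,\varepsilon_2)+o(1)$, with unbounded memory [12]. Ours is $\mathrm{OPT}+O(1/m)$ with $m$ states. Recent work on deciding when to pay for verification [1, 6] adds side information and does not restrict memory.

The test-accept case is close to continuous sampling inspection. Dodge's plan [4] and the multi-level plans of Lieberman and Solomon [8] are finite-state schemes. Wald and Wolfowitz [13] guarantee outgoing quality without statistical assumptions by keeping a running count. Derman, Johns and Lieberman [3] and White [14] evaluate given plans against an unrestricted adversary, the latter through Markov decision models. We know of no earlier optimization over all plans with a given number of states.

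Our memory model, and the use of very rare transitions, come from Hellman and Cover [5]; see [2] for a survey. Managoli and Prabhakaran [9] study finite-memory hypothesis testing against an adversary who sees the state. Leighton and Rivest [7] used the Markov chain tree theorem to turn a finite-state estimator into polynomials with nonnegative coefficients, and we borrow that step. Such polynomials also appear in the work of Mossel and Peres [11]. Morina et al. [10] realize their ratios by birth-and-death chains, and we take the word "ladder" from them.

Safety against standard users is an inequality between the *values* of these polynomials. Our main observation is that public safety gives the same inequality *coefficient by coefficient*. The coefficient inequalities turn out to be exactly what makes a ladder safe. For hidden states we use a different idea: a secret rule that counts strikes, which by convexity cannot be evaded by spacing false flags cleverly.

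## 2. ALGORITHM AND INTUITION

A *table* of size $m$ is a triple of polynomials $A,R,Q$ of degree at most $m-1$, not all zero, with nonnegative coefficients $A_k,R_k,Q_k$. Write $Z=A+R+Q$ and $Z_{-1}=Z_m=0$. The table is *feasible* if
$$A_k\le\varepsilon_1(Z_k+Z_{k+1}),\qquad R_k\le\varepsilon_2(Z_k+Z_{k-1})\qquad(0\le k<m).\tag{2}$$

**Algorithm 1: Ladder**

**Input:** A feasible table with $Z_0,\dots,Z_{m-1}>0$, and a probe rate $\eta\in(0,1)$.
**Output:** An action for each flag.
**Description:** Let $\theta_k=Z_k/(Z_k+Z_{k+1})$, so that $\theta_{-1}=0$ and $\theta_{m-1}=1$. Start at level 0. At level $k$:

1. With probability $\eta$, test the flag, and call this test a *probe*. If the flag is false, move up with probability $1-\theta_k$. If it is true, move down with probability $\theta_{k-1}$.
2. Otherwise accept, reject or test with probabilities $A_k/Z_k$, $R_k/Z_k$, $Q_k/Z_k$, and stay.

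On $\mathrm{STD}(p)$, detailed balance gives level $k$ the stationary probability $Z_kz^k/Z(z)$. Therefore
$$\tau(p)=\eta+(1-\eta)\,Q(z)/Z(z).\tag{3}$$

The optimal test-accept ladder accepts on all levels but the highest. The optimal general ladder mostly accepts on its lower half and mostly rejects on its upper half. Apart from probes, it tests only on the middle level. A user with $p=p_-$ wanders almost uniformly over the lower half, which explains the rate $2w/m$.

To see where $e$ comes from, take the test-accept case and put $v=m\log(z/z_-)$. Near $p_-$, safety requires roughly $m\tau/w\ge v$. With $m$ states, $\tau$ can grow no faster than $e^v$. The lowest such exponential above the line $v$ is $e^{v-1}$, which equals $1/e$ at $v=0$.

A rule that reacts to about $m$ consecutive strikes has this shape. It fails in public, because the user can break each run just before it completes. We show that it works when the strikes are drawn from a secret subsample of the probes.

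## 3. ANALYSIS

We begin with what safety means for a table. We then optimize over tables, and finally turn to hidden states.

### 3.1 Adversarial Users

**LEMMA 3.1.** *Algorithm 1 is publicly safe.*

*Proof.* Define $\Phi$ on levels by $\Phi(k+1)-\Phi(k)=\varepsilon_1/(\eta\theta_k)$. A false flag at level $k$ changes $\Phi$ by $\varepsilon_1/\theta_k-\varepsilon_1$ in expectation. By (2), it is accepted untested with probability at most $\varepsilon_1/\theta_k$. A true flag changes $\Phi$ by $-\varepsilon_1$ in expectation, or by $0$ at level 0.

In both cases the probability of an error of kind 1 is at most $\varepsilon_1$ plus the expected change of $\Phi$. Summing over $N$ flags gives the bound $\varepsilon_1N+\max\Phi-\min\Phi$. For kind 2, argue symmetrically with $\Psi(k)-\Psi(k+1)=\varepsilon_2/(\eta(1-\theta_k))$. ∎

We use the Markov chain tree theorem [7] in the following form. Suppose some state of a finite chain is reachable from every state. Give each spanning tree directed towards $s$ the product of the transition probabilities of its edges. Then the stationary probability of $s$ is proportional to the total weight of these trees.

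**THEOREM 3.2 (NORMAL FORM).**

1. *Every $m$-state monitor has a table of size $m$ such that, for all $p$, the long-run fractions of flags of $\mathrm{STD}(p)$ accepted, rejected and tested are $A(z)/Z(z)$, $R(z)/Z(z)$ and $Q(z)/Z(z)$.*
2. *If the monitor is publicly safe, the table can be chosen feasible.*
3. *For every feasible table, there are publicly safe $m$-level ladders whose three fractions converge to these ratios for every $p$.*

*Proof.* Let $P_0$ and $P_1$ be the transition matrices on a true and on a false flag. Let $P=(1-p)P_0+pP_1$, and let $\pi^0$ be the initial distribution. Fix $\delta\in(0,1)$, and restart the chain from $\pi^0$ with probability $\delta$ after each flag. The restarted chain has stationary distribution
$$\pi=\delta\sum_{t\ge0}(1-\delta)^t\pi^0P^t .$$

Each of its transition probabilities is $1-p$ times an affine function of $z$ with nonnegative coefficients. Each spanning tree has $m-1$ edges. Hence $\pi_s=W_s(z)/Z(z)$, where $W_s$ has nonnegative coefficients and degree at most $m-1$, and $Z=\sum_sW_s$. Normalize so that $Z(1)=1$, and put
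$$A=\sum_s a_sW_s,\qquad R=\sum_s r_sW_s,\qquad Q=\sum_s q_sW_s .$$
Let $\delta\to0$ along a sequence on which all coefficients converge. The limit $Z$ is positive for $z>0$, and $\pi$ converges to the long-run average distribution of the original chain. This proves part 1.

For part 2, return to a fixed $\delta$. Let $h_s$ be the largest expected number of errors of kind 1, discounted by $1-\delta$ per flag, that a user who sees the state can cause from $s$. Bellman's equation gives
$$\Delta_{s,x}:=h_s-xa_s-(1-\delta)(P_xh)_s\ge0\qquad(x=0,1).$$
Neither $h$ nor $\Delta$ depends on $p$. Summation by parts and public safety give
$$\pi^0h\le\delta\sum_{N\ge1}(1-\delta)^{N-1}(\varepsilon_1N+C)=\varepsilon_1/\delta+C .$$
Since $\pi=(1-\delta)\pi P+\delta\pi^0$, we have
$$\sum_s\pi_s\big((1-p)\Delta_{s,0}+p\Delta_{s,1}\big)=\delta\,\pi^0h-p\sum_s\pi_sa_s .$$
Multiplying by $(1+z)Z(z)$ gives the polynomial identity
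$$\sum_sW_s(z)\,(\Delta_{s,0}+z\Delta_{s,1})=(\delta\,\pi^0h)\,(1+z)Z(z)-zA(z).$$
The left side has nonnegative coefficients. The coefficient of $z^{k+1}$ therefore gives $A_k\le(\varepsilon_1+\delta C)(Z_k+Z_{k+1})$.

For errors of kind 2, the same argument has $R(z)$ in place of $zA(z)$. The coefficient of $z^k$ gives $R_k\le(\varepsilon_2+\delta C)(Z_k+Z_{k-1})$. In the limit we obtain (2).

For part 3, add $\eta$ to every $Q_k$, which preserves (2). Run Algorithm 1, apply Lemma 3.1, and let $\eta\to0$. ∎

### 3.2 Standard Users

Every feasible table satisfies
$$Q_k\ge(1-\varepsilon_1-\varepsilon_2)Z_k-\varepsilon_1Z_{k+1}-\varepsilon_2Z_{k-1}.\tag{4}$$
Equality holds when both inequalities in (2) are tight. Our lower bounds are weighted sums of (4).

**THEOREM 3.3.** *In the test-accept case, the infimum of the waste and the infimum of the excess over publicly safe $m$-state monitors both equal $w/m$.*

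*Proof.* Multiply (4) by $(k+1)z_-^k$ and sum. Since $\varepsilon=wz_-$,
$$mQ(z_-)\ge\sum_k(k+1)Q_kz_-^k\ge w\sum_k(k+1)\big(Z_kz_-^k-Z_{k+1}z_-^{k+1}\big)=wZ(z_-).$$
By Theorem 3.2, $\tau(p_-)\ge w/m$.

Conversely, take $Z_k=z_-^{-k}$ and make (2) tight. Then $Q_k=0$ except for $Q_{m-1}=wZ_{m-1}$. With $y=z_-/z$,
$$\frac{Q(z)}{Z(z)}=\frac{w}{1+y+\dots+y^{m-1}} .$$
For $y\ge1$ this is at most $w/m$. For $y<1$ it exceeds $\mathrm{OPT}=w(1-y)$ by $wy^m/(1+\dots+y^{m-1})\le w/m$. By (3), the ladder has excess at most $w/m+\eta$. ∎

**THEOREM 3.4.** *In the general case let $n=(m+1)/2$. Every publicly safe $m$-state monitor has waste at least $(w/n)\coth(n\gamma)$. For odd $m$, Algorithm 1 with a suitable table has excess at most $(w/n)\coth(n\gamma)+\eta$.*

*Proof.* *Lower bound.* Take a feasible table for the monitor. We have $Q\ne0$, because $\omega$ is positive somewhere. Let $\bar k(z)=zQ'(z)/Q(z)$ be the mean of $k$ under the weights $Q_kz^k$. It is nondecreasing in $z$.

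Exchanging true with false and accept with reject reverses the table and replaces $\bar k(z_0)$ by $m-1-\bar k(z_0)$. So we may assume $\bar k(z_0)\le(m-1)/2$, and then $\bar k(z_-)+1\le n$. Define
$$f(u)=\frac1w\left(u-2n\,\frac{e^{2\gamma u}-1}{e^{4\gamma n}-1}\right).$$
This function is concave and vanishes at $0$ and $2n=m+1$, so it is nonnegative between them. It increases on $[0,n]$, since $wf'(n)=1-2n\gamma/\sinh(2n\gamma)>0$. Also $f(n)=(n/w)\tanh(n\gamma)$. Substitution shows that
$$2\sigma\cosh\gamma\; f(u)-\sigma e^{\gamma}f(u-1)-\sigma e^{-\gamma}f(u+1)=1 .$$

Multiply (4) by $z_-^kf(k+1)$ and sum over $k$. We have $\varepsilon_1/z_-=\sigma e^\gamma$ and $\varepsilon_2z_-=\sigma e^{-\gamma}$, so by the last display each $Z_kz_-^k$ receives coefficient 1. Jensen's inequality now gives
$$Z(z_-)\le\sum_kQ_kz_-^kf(k+1)\le Q(z_-)\,f(\bar k(z_-)+1)\le Q(z_-)\,f(n).$$
Thus $\tau(p_-)\ge1/f(n)$, as claimed.

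*Upper bound.* Let
$$Z_k=z_0^{-k}\sinh\big(\gamma\min(k+1,\,m-k)\big),$$
and make (2) tight. The right side of (4) vanishes except at $k=n-1$, where $Q_{n-1}=z_0^{-(n-1)}w\cosh(n\gamma)>0$. So this is a feasible table.

Since $\omega=1-\varepsilon_1-\varepsilon_2-\varepsilon_1/z-\varepsilon_2z$, equality in (4) gives, for $z=z_0e^t$,
$$\omega Z(z)=Q(z)-\varepsilon_1Z_0z^{-1}-\varepsilon_2Z_{m-1}z^m=we^{(n-1)t}(\cosh n\gamma-\cosh nt).$$
Let $T$ be the $n$th Chebyshev polynomial, $c=\cosh\gamma$ and $u=\cosh t$. By (1),
$$\frac{Q(z)}{Z(z)}=2\sigma\,T(c)\,\frac{c-u}{T(c)-T(u)},\tag{5}$$
with the value at $u=c$ given by continuity.

All roots of $T$ lie in $(-1,1)$, so both $T$ and $1/T$ are convex on $[1,\infty)$. For $u\ge c$, convexity of $T$ bounds (5) by $2\sigma T(c)/T'(c)$. For $1\le u<c$, convexity of $1/T$ gives
$$\frac{Q(z)}{Z(z)}-\omega=\frac{2\sigma(c-u)}{T(c)\,\big(1/T(u)-1/T(c)\big)}\le\frac{2\sigma T(c)}{T'(c)} .$$
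Finally, $2\sigma T(c)/T'(c)=(w/n)\coth(n\gamma)$. Apply (3). ∎

For even $m$, the ladder with $m-1$ levels is within a factor $1+O(1/m)$ of the lower bound.

### 3.3 Hidden Reputations

In this section and the appendix, constants in $O(\cdot)$ depend only on $\varepsilon_1,\varepsilon_2$.

**THEOREM 3.5.** *An $m$-state monitor that is safe against standard users has waste at least $w/(em)$ in the test-accept case, and at least $(1-O(1/m))\,2w/(em)$ in the general case.*

*Proof.* Take a table from part 1 of Theorem 3.2. Then $Q/Z\ge\omega$, and $Z$ is nondecreasing in $z$. If $\bar k\le d$ on $[z_-,z]$, then $Q(z)\le Q(z_-)(z/z_-)^d$. Hence
$$\tau(p_-)\ge(z_-/z)^d\,\omega(p).$$

In the test-accept case take $d=m-1$ and $z_-/z=1-1/m$, and use $(1-1/m)^{m-1}\ge1/e$. (For $m=1$, let $z\to\infty$.)

In the general case we may again assume $\bar k(z_0)\le(m-1)/2$. For $m\ge2/\gamma$, take $d=m/2$ and $z=z_-e^{2/m}\le z_0$. By (1), $\omega(p)=(1-O(1/m))\,2w/m$. ∎

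The matching construction uses a *strike chain of length $k$*, which has levels $1,\dots,k-1$. An attempt starts at level 1 and reads a binary word, whose ones are called *strikes*. Each strike raises the level with probability $\lambda$. Each zero ends the attempt in failure with probability $\mu$. The attempt succeeds on reaching $k$.

For a word $\xi$, let $g_i=0$ if $\xi_i=0$. Otherwise let $g_i$ be the probability that an attempt started just after position $i$ succeeds before the word ends. Write $M_k=k^k/(k-1)^{k-1}$, and note that $M_k\ge e(k-1)$.

**LEMMA 3.6.** *Let $k\ge2$, $\theta\in(0,1)$ and $\delta>0$, and put $z_\theta=\theta/(1-\theta)$. There are $\lambda,\mu\in(0,1)$ and $c,B>0$ such that:*

*(a) every finite word satisfies $\sum_i(\xi_i-\theta-\delta)\le c\sum_ig_i+B$;*

*(b) an infinite word of independent $\mathrm{Bernoulli}(p)$ symbols satisfies $c\,\mathrm Eg_1\le(1-\theta)\,p\,(z/z_\theta)^{k-1}/M_k$.*

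*Proof.* Let the word have $n_1$ ones and $n_0$ zeros, with $y_i$ zeros before its $i$th one. Write $1-\mu=e^{-\kappa}$. The number $J$ of strikes needed for $k-1$ raises is negative binomial, with
$$\varphi(v):=\mathrm Ee^{-vJ}=\left(\frac{\lambda}{e^v-1+\lambda}\right)^{k-1}.$$
Conditioning on $J$ gives
$$\sum_ig_i=\mathrm E\sum_{i\le n_1-J}e^{-\kappa(y_{i+J}-y_i)} .$$

The inner sum has at least $n_1-J$ terms. Each zero is counted in at most $J$ of the differences $y_{i+J}-y_i$. Fix $u>0$, and apply the tangent bound $e^{-v}\ge e^{-v_0}(1+v_0-v)$ with $v_0=\kappa uJ$:
$$\sum_ig_i\ge\mathrm E\Big[e^{-\kappa uJ}\big((1+\kappa uJ)(n_1-J)-\kappa Jn_0\big)\Big]\ge b_1n_1-b_0n_0-\mathrm EJ .$$
Here $b_1=\varphi(\kappa u)-\kappa u\varphi'(\kappa u)$ and $b_0=-\kappa\varphi'(\kappa u)$.

Take $\lambda=\mu^2$ and let $\mu\to0$. Then $\varphi(\kappa u)\sim(\mu/u)^{k-1}$ and $b_0/\varphi(\kappa u)\to(k-1)/u$. Choose
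$$u=\frac{k-1}{kz_\theta},\qquad c=\frac{1-\theta}{M_k(\mu z_\theta)^{k-1}} .$$
Then $cb_1\to1-\theta$ and $cb_0\to\theta$. For small $\mu$, both are within $\delta$ of their limits, and (a) follows with $B=c\,\mathrm EJ$.

For (b), each level is passed with probability $p\lambda/(p\lambda+(1-p)\mu)\le\mu z$. So $\mathrm Eg_1\le p(\mu z)^{k-1}$. ∎

**THEOREM 3.7.** *For all large $m$ there is a privately safe $m$-state monitor with excess $O(m^{-1/3})$ whose waste is at most $(1+O(m^{-1/3}))\,w/(em)$ in the test-accept case, and at most $(1+O(m^{-1/3}))\,2w/(em)$ in the general case.*

The monitor occasionally starts an attempt on a strike chain without changing its visible behavior. A success triggers a long period of stricter monitoring. Part (a) of the lemma makes these periods frequent enough to repay any user's errors. Part (b) makes them rare for standard users. The general case must also balance the two kinds of error without revealing an attempt. The proof is in Appendix A.

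## 4. NUMERICAL EXAMPLES

We evaluate Theorem 3.4 at $\varepsilon_1=\varepsilon_2=0.1$, the tolerances used in the experiments of [12]. Here $\cosh\gamma=4$ and $w\approx0.7746$. The values below come from the formula; we ran no simulations.

| States $m$ | 1 | 3 | 7 | 15 | 63 | 255 |
|---|---|---|---|---|---|---|
| Optimal public excess | 0.8000 | 0.3875 | 0.1936 | 0.0968 | 0.0242 | 0.0061 |

For $m=3$ the table has $Z\propto1+8z+z^2$. Between probes, the lowest level accepts with probability $0.9$ and otherwise rejects, and the highest level does the reverse. The middle level tests with probability $31/40$ and splits the remainder equally.

One byte holds 255 levels together with the extra state that removes $C$. So one publicly displayed byte keeps both expected error counts below $0.1N$ for every user and every $N$. With a small enough probe rate, it tests every standard user at a long-run rate within $0.0061$ of OPT.

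## 5. FUTURE WORK AND CONCLUSIONS

For a displayed reputation, nothing beats a single counter that moves one level at a time, and the optimal counter is explicit. Hiding the reputation is worth a factor $e$ in waste, or about $1.44$ bits per user.

Two questions remain open. First, we have found the leading constant of the private *waste*, but not of the private *excess*. Our results place the latter between $1/e$ and $1$ times its public value, asymptotically.

Second, our test rates are long-run averages, as in [5, 7]. Small probe rates slow convergence, and the private construction uses extremely rare transitions. The best tradeoff between memory, excess and the number of flags is unknown.

## APPENDIX

## A. PROOF OF THEOREM 3.7

We treat the general case first. Put
$$\ell=\lceil m^{2/3}\rceil,\qquad k=\lfloor m/2\rfloor-6\ell,\qquad\zeta=m^{-1/3},\qquad\eta=m^{-2}.$$
Three more parameters $\delta,\rho,\nu$ are chosen sufficiently small, in that order. The letter $B$ denotes constants that may depend on everything except $\nu$ and the user. The *overdraft* of kind $j$ in a period is its number of errors of kind $j$ minus $\varepsilon_j$ times its length.

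### A.1 Construction

The monitor consists of a trusted wing, a distrusted wing, a court and a selector.

**Trusted wing.** Each flag is probed with probability $\eta$. Otherwise it is accepted or rejected according to the current position of a walk on $\{0,\dots,2\ell\}$. Position 0 has type A, position $2\ell$ has type R, and the others have type I. Put
$$\alpha=\frac{w}{p_-(1-p_-)},\qquad\beta=\frac{p_+(1-p_+)}{p_-(1-p_-)} .$$

| Type $i$ | Accept probability | Strike | $\theta_i$ | Chain length $k_i$ | Weight $\alpha_i$ |
|---|---|---|---|---|---|
| I | $p_+$ | false flag | $p_-$ | $k$ | $\alpha$ |
| A | $1$ | false flag | $p_-$ | $\ell$ | $1/\varepsilon_1$ |
| R | $0$ | true flag | $1-p_-$ | $\ell$ | $1/\varepsilon_2$ |

The walk moves only on probes.

- At type I, a false flag moves it up with probability $\rho\beta(1-p_-)$, and a true flag moves it down with probability $\rho\beta p_-$.
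- At type A it moves up with probability $\rho(1-p_+)$, whatever the flag.
- At type R it moves down with probability $\rho p_+$, whatever the flag.

Each type $i$ has a strike chain from Lemma 3.6, with parameters $k_i,\theta_i,\delta$ and constant $c_i$.

The **distrusted wing** is the mirror image, obtained by exchanging true with false and accept with reject. Let $\Lambda$ be the largest $c_i\alpha_i$ in the two wings.

A *round* starts at position 0. After each probe, a hidden bell rings with probability $\nu$. Suppose it rings on a probe made at type $i$. If that flag was a strike, then with probability $c_i\alpha_i/\Lambda$ an attempt starts on chain $i$. In all other cases the round ends at the bell.

During an attempt the position is forgotten. The monitor acts as it does at type $i$, and the chain reads the probed flags. The round ends when the attempt does. A success leads to the court. Any other ending starts a new round in the same wing.

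**Court.** This is the ladder of Theorem 3.4 with $2\ell-1$ levels, probe rate $\eta$ and tolerances $(1-\zeta)\varepsilon_j$. After each flag it is left for the selector with probability $1/K$, where $K=\Lambda/(\zeta\eta\nu)$.

**Selector.** It tests every flag and runs a $\pm1$ walk from 0. On flag $x$ it steps up with probability $(1+x-p_0)/2$, where $p_0=(p_-+p_+)/2$. At $-\ell$ a round starts in the trusted wing, and at $+\ell$ one starts in the distrusted wing. Its expected duration is at most $B$ for any user. For $\mathrm{STD}(p)$ with $p\le p_-$, the gambler's ruin formula shows that it picks the trusted wing with probability at least $1-e^{-w\ell}$.

The monitor starts with a round in the trusted wing. It has $2k+12\ell-6\le m$ states.

### A.2 Safety

Condition on the whole history up to the start of a round. By symmetry, assume the round is in the trusted wing. Let $S$ be the probability that it ends in success.

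For a flag $x$ at a position with accept probability $a$, let
$$D_1=ax-\varepsilon_1,\qquad D_2=(1-a)(1-x)-\varepsilon_2 .$$
Let $\rho d$ be the expected move of the walk if this flag is probed. Thus $d$ equals $\beta(x-p_-)$, $1-p_+$ and $-p_+$ at types I, A and R respectively. Using $\varepsilon_1=p_-p_+$ and $\varepsilon_2=(1-p_-)(1-p_+)$, one checks that
$$(D_1,D_2)=d\cdot\big(p_-,\,-(1-p_-)\big)+\begin{cases}\alpha(x-p_-)\,(\varepsilon_1,\varepsilon_2)&\text{at type I},\\ (x-p_-,\,0)&\text{at type A},\\ (0,\,p_--x)&\text{at type R}.\end{cases}\tag{6}$$
So at type $i$, the last term of $D_j$ is either $0$ or $\varepsilon_j\alpha_i(\xi-\theta_i)$, where $\xi$ indicates a strike.

Consider a *virtual run*, in which the user faces the walk forever and no bell rings. Number its probes $t=1,2,\dots$, and divide them into maximal stretches of constant type. For a probe $t$ of type $i$, put $\Gamma_t=c_i\alpha_ig_t$, where $g_t$ is computed within the stretch containing $t$.

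Couple the real round to the virtual run, taking the bell time $G$ (counted in probes) and the attempt's coins independent of the virtual run. The two runs agree until the bell. If an attempt starts, their actions continue to agree until the attempt or the stretch ends. The user sees only actions, so the flags agree as well. Hence
$$S\ge\frac\nu\Lambda\sum_{t\ge1}(1-\nu)^{t-1}\,\mathrm E\Gamma_t .\tag{7}$$

Now sum (6) over the first $n$ virtual probes. The expected sum of the $d$'s is at most $2\ell/\rho$ in absolute value, because the walk is bounded. Apply Lemma 3.6(a) to each stretch, truncating the last one at $n$; truncation only decreases the $g_t$. The expected number of stretches is at most $1+\rho\max(\beta,1)\,n$. Choosing first $\delta$ and then $\rho$ small enough, we obtain for all $n$
$$\mathrm E\sum_{t\le n}D_{j,t}\le\varepsilon_j\,\mathrm E\sum_{t\le n}\Gamma_t+\frac{\eta\varepsilon_j}2\,n+B .$$
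Average this over $n=G$ and use (7):
$$\mathrm E\sum_{t\le G}D_{j,t}\le\frac{\varepsilon_j\Lambda S}{\nu}+\frac{\eta\varepsilon_j}{2\nu}+B.\tag{8}$$

Each flag up to the bell has expected overdraft $(1-\eta)D_j-\eta\varepsilon_j$, and there are $1/(\eta\nu)$ such flags in expectation. Probes are chosen independently of the flags. So the expected sum of $D_j$ over all these flags is $1/\eta$ times its expected sum over the probes. By (8), the expected overdraft up to the bell is at most
$$\frac{\varepsilon_j\Lambda S}{\eta\nu}-\frac{\varepsilon_j}{2\nu}+B .$$

An attempt lasts at most $B$ flags in expectation, since each probe raises its level or ends it with probability bounded away from zero. By Lemma 3.1, a stay in the court has expected overdraft at most
$$-\zeta\varepsilon_jK+B=-\frac{\varepsilon_j\Lambda}{\eta\nu}+B .$$
The selector makes no errors.

Call a round, together with the court stay and selection that may follow it, a *cycle*. The terms in $S$ cancel, so a cycle has conditional expected overdraft at most $-\varepsilon_j/(2\nu)+B$. This is negative for small $\nu$.

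The cycles begun by flag $N$ therefore have nonpositive total expected overdraft. From any state, the expected remaining length of a cycle is bounded by a constant depending only on the monitor. Discarding the flags after $N$ thus changes the total by at most a constant. The monitor is privately safe.

### A.3 Tests

For the court's tolerances, $\omega$ becomes $\zeta+(1-\zeta)\omega$. By Theorem 3.4, the court's long-run test rate on $\mathrm{STD}(p)$ is at most
$$\mathrm{OPT}(p)+\zeta+O(1/\ell).\tag{9}$$
As $\nu\to0$, the expected number of tests in one stay, divided by $K$, converges to that rate. The convergence is uniform in $p$, because one end of the ladder is reached from every level in bounded time with probability bounded below.

The wings test at rate $\eta$, and the selector occupies a fraction $O(B\nu)$ of the time. For small $\nu$, the excess is therefore $O(m^{-1/3})$.

For the waste, assume $p\le p_-$; the case $p\ge p_+$ is symmetric. Put $y=z_-/z\ge1$. Detailed balance shows that the stationary distribution $\pi$ of the trusted walk satisfies
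$$\pi_{u+1}=\pi_u/y\quad(1\le u\le2\ell-2),\qquad\pi_0=O(\pi_1),\qquad\pi_{2\ell}=O(\pi_{2\ell-1}).$$
In particular $\pi_\ell\le1/\ell$. Consequently $\pi_0y^{-(\ell-1)}$ and $\pi_{2\ell}y^{\ell-1}$ are both $O(1/\ell)$.

As $\nu\to0$, the distribution of the position at the bell converges to $\pi$. This is uniform in $p\le p_-$, because position 0 is reached from every position in bounded time with probability bounded below. Given type $i$ at the bell, the round succeeds with probability $c_i\alpha_i\mathrm Eg_1/\Lambda$. Lemma 3.6(b) therefore gives
$$\Lambda S\le\frac{\alpha p_-(1-p_-)}{M_k}+\frac{\pi_0\,y^{-(\ell-1)}}{\varepsilon_1M_\ell}+\frac{\pi_{2\ell}\,y^{\ell-1}}{\varepsilon_2M_\ell}+o_\nu(1)\le\frac{w}{e(k-1)}+O(\ell^{-2})+o_\nu(1).$$

Entrances to the court are renewal times. A visit to the trusted wing has $1/S$ rounds on average, each of mean length at least $1/(\eta\nu)$. So the long-run fraction of time spent in the court is at most
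$$\frac{K\eta\nu S}{1-e^{-w\ell}}=\frac{\Lambda S}{\zeta(1-e^{-w\ell})} .$$
Multiply by (9), in which $\mathrm{OPT}(p)=0$, and add the tests made outside the court. For small $\nu$,
$$\tau(p)\le\Big(1+O\big(\tfrac1{\zeta\ell}\big)\Big)\Big(\frac{w}{e(k-1)}+O(\ell^{-2})\Big)+2\eta=(1+O(m^{-1/3}))\,\frac{2w}{em}.$$

**Test-accept case.** Use one wing with a single position of type A, whose chain has length $k=m-\ell$. Omit the selector. Let the court be the $\ell$-level ladder of Theorem 3.3 with tolerance $(1-\zeta)\varepsilon$, and let it exit directly to the wing. There are $m$ states, and the monitor never rejects.

Equation (6) reduces to $D_1=x-\varepsilon$ with $d=0$, and the virtual run is a single stretch. The safety proof applies unchanged to errors of kind 1, and (9) follows from Theorem 3.3. For $p\le\varepsilon$, Lemma 3.6(b) gives $\Lambda S\le w/M_k$. The same renewal calculation then yields excess $O(m^{-1/3})$ and waste at most $(1+O(m^{-1/3}))\,w/(em)$. ∎
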